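# An Equivariance Formula for the Rank and Index of Neural Network Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hessian of a neural network loss has many zero eigenvalues and keeps negative ones late into training. Away from critical points, exact counts have been missing even for deep linear networks. For these, Singh, Bachmann and Hofmann (2021) proved an upper bound on the rank, found an exact formula by experiment, and left open why the layers contribute independently. We prove the formula and the independence for all depths and widths by differentiating an equivariance twice. The same computation gives the number of negative eigenvalues. Applied one sample at a time, it also yields exact counts for wide deep ReLU networks, where curvature is governed by the number of active neuron–sample pairs. For a scalar ReLU classifier with large enough margins, the number of positive eigenvalues can be read off from the inputs and the activation pattern.

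## 1 Introduction

Measured Hessian spectra of neural networks show a large mass at zero and a persistent negative part (Sagun et al., 2016; Alain et al., 2019). The most basic question about such a spectrum is how many eigenvalues are positive, negative and zero. Training takes place away from critical points, so the answer is needed there too.

The closest earlier work is by Singh, Bachmann and Hofmann (2021), whom we cite as SBH. Consider a linear network of depth $L$ and widths $d_0,\dots,d_L$. Put $q=\min_l d_l$ and $M=d_1+\dots+d_{L-1}$. SBH determined the rank of the Gauss–Newton part of the Hessian and bounded the rank of the remaining *functional* part. For the whole Hessian they reported, as an empirical fact (their §4.4),

$$\operatorname{rank}\nabla^2\mathcal L=2qM-Lq^2+q(d_0+d_L).\tag{1}$$

Their proved upper bound is strictly larger. They also observed that their functional bound is attained, because the block columns belonging to different layers span independent subspaces. They saw the same independence in ReLU networks, and left as an open question the transformation that would expose it (their §4.3).

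Related work classifies the critical points of linear networks (Achour et al., 2024) or computes spectra at such points (Ladewig et al., 2026). Other spectral calculations concern shallow networks or use simplifying assumptions (Singh and Hofmann, 2024; Deng et al., 2026; J. Singh et al., 2026). Kühn and Rosenow (2026) and Arjevani (2026) relate features of the spectrum to approximate or broken symmetry. To our knowledge, none of these proves (1) or counts the negative eigenvalues of a deep network at a general point.

Our starting point is an idea of Yang and Ziyin (2025), which extends the symmetry identities of Kunin et al. (2021). Differentiating an equivariance twice expresses the Hessian along the generated directions through lower-order quantities. The identity holds at non-critical points, and the transformation may change the output. We show that for a linear network, the generated directions and an explicit null space together fill the parameter space. The identity therefore determines the entire Hessian. A related use of symmetry appears in Gesmundo's (2016) study of the trace of a product of square matrices.

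For linear networks, we obtain (1), the exact functional rank, the independence of the layers, and a formula for the number of negative eigenvalues.

A ReLU network has the same equivariance on each sample separately. In a wide network the inner layers can move the samples independently, and this gives exact counts there as well.

**Organization.** Section 2 fixes notation and records the equivariance identity. Section 3 states the two main theorems. Sections 4 and 5 draw consequences for the rank and for negative curvature. The appendix contains the proofs.

## 2 Preliminaries: Inertia and Equivariance

For a real quadratic form $Q$, let $n_+(Q)$, $n_-(Q)$ and $n_0(Q)$ count its positive, negative and zero eigenvalues. We call $n_-$ the **index**. By Sylvester's law, these numbers are unchanged by an invertible linear change of variables.

Let $\mathcal L=\ell\circ f$ with $\ell$ twice continuously differentiable. Dots denote derivatives along a line $\theta+t\Delta$ at $t=0$. Then

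$$\nabla^2\mathcal L[\Delta,\Delta]=\nabla^2\ell[\dot f,\dot f]+\langle\nabla\ell,\ddot f\rangle .$$

The last term is the **functional Hessian** $H_f$. We say that $H_f$ has **independent layers** if the column spaces of its $L$ block columns are linearly independent. Equivalently, $\ker H_f$ is a product of one subspace for each layer.

A linear network has parameters $\theta=(W_1,\dots,W_L)$, with $W_l\in\mathbb R^{d_l\times d_{l-1}}$, and output $W=W_L\cdots W_1$. Write $\Omega=\nabla\ell(W)$. The substitution $W_l\mapsto S_lW_lS_{l-1}^{-1}$ sends $W$ to $S_LWS_0^{-1}$.

For square matrices $X=(X_0,\dots,X_L)$, put $(X\cdot\theta)_l=X_lW_l-W_lX_{l-1}$. Differentiating at $S_l=I+tX_l$ gives $DW[X\cdot\theta]=X_LW-WX_0$. Differentiating again along $\Delta$ and pairing with $\Omega$ gives

$$H_f[X\cdot\theta,\Delta]=\langle\Omega,\;X_L\dot W-\dot WX_0\rangle-\langle\nabla\mathcal L,\;X\cdot\Delta\rangle .\tag{2}$$

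This is the second-order identity of Yang and Ziyin for the present equivariance.

**Example.** Let $\mathcal L=\ell(y)$ with $y=v^\top u$, $u,v\in\mathbb R^m$ and $\ell'(y)y\ne0$. Write $\Delta u=a_1u+\gamma$ with $\gamma\perp v$, and $\Delta v=a_2v+b$ with $b\perp u$. The Hessian becomes

$$\ell''y^2(a_1+a_2)^2+2\ell'y\,a_1a_2+2\ell'\,b^\top\gamma .$$

The last term contributes $m-1$ eigenvalues of each sign. What remains is a form in the two rescaling rates. Both main theorems have this structure.

## 3 Main Results: Exact Eigenvalue Counts

### 3.1 Linear Networks

Let $L\ge2$, $s=\operatorname{rank}\Omega$ and $\rho=\min(q,s)$. The matrix $W\Omega^\top$ has rank at most $\rho$.

**Definition 1 (Regularity and resonance).** The point $\theta$ is **regular** if $W\Omega^\top$ has $\rho$ nonzero eigenvalues $g_1,\dots,g_\rho\in\mathbb C$, counted with multiplicity. It is **$k$-nonresonant** if no ratio $g_i/g_j$ is a $k$-th root of unity other than $1$.

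Regard $\Omega^\top$ as a linear map $\mathbb R^{d_L}\to\mathbb R^{d_0}$. At a regular point there are bases of the spaces $\mathbb R^{d_l}$, not necessarily orthonormal, in which

$$W_l=\begin{pmatrix}I_\rho&0\\0&T_l\end{pmatrix},\qquad \Omega^\top=\begin{pmatrix}G&0\\0&Z\end{pmatrix},\tag{3}$$

and $G$ has eigenvalues $g_1,\dots,g_\rho$ (Lemma 2). Define

$$P_k(Y)=\sum_{i=0}^{k-1}G^iYG^{k-1-i}.$$

The eigenvalues of this operator are $\sum_i g_j^{\,i}g_{j'}^{\,k-1-i}$, so it is invertible exactly at $k$-nonresonant points. For $g\neq 0$, with $|\arg g|\in[0,\pi]$, let

$$m(g)=\#\{k\in\{1,\dots,L-1\}:\ |\arg g|<k\pi/L\}.$$

**Theorem 1 (Linear networks).** Let $\theta$ be regular.

1. **(Functional Hessian).** If $\theta$ is $(L-1)$-nonresonant, then $H_f$ has independent layers and
$$\operatorname{rank}H_f=2\rho M+2\rho s-L\rho^2.\tag{4}$$

2. **(Full Hessian).** Suppose $s\ge q$ and $\theta$ is $L$-nonresonant. On the matrices $\dot W=\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$, written in the bases (3), define
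$$R(\dot W)=\nabla^2\ell[\dot W,\dot W]+\operatorname{tr}\!\big(AG\,P_{L-1}(P_L^{-1}A)\,G\big)+2\operatorname{tr}(ZCB).$$
Then
$$n_0(\nabla^2\mathcal L)=\sum_{l=1}^L(d_l-q)(d_{l-1}-q)+n_0(R),\tag{5}$$
$$n_-(\nabla^2\mathcal L)=qM-(L-1)\frac{q(q+1)}2+\sum_{j=1}^q m(g_j)+n_-(R).\tag{6}$$

The right side of (4) is the upper bound of SBH. The form $R$ lives on the tangent space to the rank-$q$ matrices, whose dimension is $q(d_0+d_L-q)$. Subtracting (5) from the number of parameters shows that, under the hypotheses of part 2, **formula (1) holds if and only if $R$ is nondegenerate**. No convexity of $\ell$ is assumed.

### 3.2 ReLU Networks

Let $L\ge3$. For inputs $x_1,\dots,x_N$, set

$$h_{0,n}=x_n,\qquad h_{l,n}=\max(W_lh_{l-1,n},0),\qquad f_n=W_Lh_{L-1,n},\qquad \mathcal L=\sum_n\ell_n(f_n).$$

We work at points where no hidden preactivation vanishes. Let $D_{l,n}$ be the diagonal $0/1$ matrix marking the neurons of layer $l$ that are active on sample $n$. Define

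$$\delta_{L,n}=\nabla\ell_n(f_n),\qquad \delta_{l,n}=D_{l,n}W_{l+1}^\top\delta_{l+1,n},\qquad g_n=\langle\delta_{L,n},f_n\rangle .$$

**Definition 2 (Separating point).** The point $\theta$ is **separating** if every $g_n\ne0$ and, for $2\le l\le L-1$:

- **(S1)** The vectors $\delta_{l,1},\dots,\delta_{l,N}$ are linearly independent.
- **(S2)** For each $n$, the vectors $h_{l-1,m}$ with $m\ne n$ are linearly independent after restriction to the neurons inactive on sample $n$.

The **activity count** is $r=r_1+\dots+r_{L-1}$. Here $r_l$ is a sum over the neurons of layer $l$, and a neuron active on the set $I$ of samples contributes:

- $\dim\operatorname{span}\{x_n:n\in I\}$ if $l=1$;
- $|I|$ if $1<l<L-1$;
- $\dim\operatorname{span}\{\delta_{L,n}:n\in I\}$ if $l=L-1$.

The outer layers may be unable to rescale the samples independently. The rates they can realize form the subspaces

$$\begin{aligned}\mathcal A&=\{a\in\mathbb R^N:\ \exists V\ \forall n,\ \ D_{1,n}Vx_n=a_nh_{1,n}\},\\ \mathcal B&=\{a\in\mathbb R^N:\ \exists V\ \forall n,\ \ D_{L-1,n}V^\top\delta_{L,n}=a_n\delta_{L-1,n}\}.\end{aligned}$$

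Both contain the constant vectors. Let $\mathcal C=\mathcal A\times(\mathbb R^N)^{L-2}\times\mathcal B$ and $\nu=\dim\mathcal C\le LN$. For $\mu\in\mathbb R^N$, define on $\mathcal C$ the form

$$\Phi_\mu(a)=\sum_{n=1}^N\Big[(\mu_n+g_n)\Big(\sum_{l=1}^La_{l,n}\Big)^2-g_n\sum_{l=1}^La_{l,n}^2\Big].$$

**Theorem 2 (ReLU networks).** Let $\theta$ be separating.

1. **(Functional Hessian).** For any output dimension,
$$n_\pm(H_f)=r+N-\nu+n_\pm(\Phi_0).$$
If $\Phi_0$ is nondegenerate, then $H_f$ has independent layers.

2. **(Full Hessian).** For scalar output, with $\mu_n=\ell_n''(f_n)f_n^2$,
$$n_\pm(\nabla^2\mathcal L)=r+N-\nu+n_\pm(\Phi_\mu).$$
For any output dimension, $|n_\pm(\nabla^2\mathcal L)-r|\le(L+d_L)N$.

Setting every $a_{l,n}=1$ in $\Phi_\mu$ recovers Yang and Ziyin's homogeneity identity for $\nabla^2\mathcal L[\theta,\theta]$. Theorem 2 allows a separate rate for each layer and sample. It shows that all other curvature comes in pairs of opposite sign.

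Separation is typical of wide networks.

**Proposition 1.**

1. Suppose the inputs are nonzero, no two are collinear, and $\langle\nabla\ell_n(y),y\rangle\neq0$ for almost every $y$. Draw the weights independently from centered Gaussians, with one positive variance per layer. Then the probability that $\theta$ is separating tends to $1$ as the smallest hidden width grows.

2. Suppose the output is scalar and the $N\ge2$ inputs are linearly independent. Fix an activation pattern in which $D_{L-1,1},\dots,D_{L-1,N}$ are linearly independent. Assume that in every earlier hidden layer, for all $m\ne n$, at least $N$ neurons are active on $m$ and inactive on $n$. Then almost every $\theta$ with this pattern and with all $g_n\neq0$ is separating.

The loss condition in part 1 holds for the squared, exponential, logistic and cross-entropy losses. Part 2 does not depend on how the weights were produced, and its counting condition can be met at widths $O(N)$.

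## 4 Rank Consequences: Closed Formulas

### 4.1 The Formula of Singh, Bachmann and Hofmann

Formula (1) cannot hold at every point, since $H_f$ vanishes when $\Omega=0$. It does hold outside a null set. As in SBH, we first restrict the input space to the span of the data, so that $d_0$ is the rank of the uncentered input covariance.

**Corollary 1.** Consider a linear network with any depth $L\ge2$ and any widths. Assume one of the following:

- **(a)** $\ell$ is the squared loss, with arbitrary targets.
- **(b)** $\ell$ is real analytic, $\nabla^2\ell(0)\succ0$, and $\nabla\ell(0)$ has full rank.

Then, outside the zero set of a nonzero analytic function of $\theta$, all hypotheses of Theorem 1 hold and $R$ is nondegenerate. In particular, (1) and (4) hold and $H_f$ has independent layers.

From almost every initialization, these conclusions hold along gradient flow outside a discrete set of times. If $L\ge3$, they also hold at every iterate of gradient descent, for any fixed step size and almost every initialization.

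Case (a) settles the empirical statements of SBH about linear networks that were quoted in the introduction. The change of variables that exposes the independence of the layers is given explicitly in (10) below. Case (b) covers cross-entropy with $K$ classes and a full-rank $\nabla\ell(0)$. One takes the logits modulo constants, so that $d_L=K-1$.

### 4.2 A ReLU Counterpart

Call two samples adjacent if they share an active neuron of the last hidden layer whose output weight is nonzero.

**Corollary 2.** Consider a scalar-output ReLU network at a separating point. Suppose the inputs are linearly independent and the adjacency graph is connected. Put

$$\pi_n=\mu_n+\frac{L-2}{L-1}g_n,\qquad \omega=\sum_n\Big(\mu_n-\frac{(\mu_n+g_n)^2}{\pi_n}\Big),$$

and suppose these numbers are nonzero. Then

$$\operatorname{rank}\nabla^2\mathcal L=2r-(L-3)N-1,$$

$$n_-(\nabla^2\mathcal L)=r-1-(L-2)\,\#\{n:g_n<0\}+\#\{n:\pi_n<0\}+\mathbf 1[\omega<0].$$

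Here $r$ is the number of active neuron–sample pairs in layers $1,\dots,L-2$, plus the number of neurons of layer $L-1$ that are active on some sample. In a scalar-output linear network, each additional neuron adds $2$ to the rank. In the ReLU network, a neuron before the last hidden layer adds $2$ for every sample on which it is active.

## 5 Index Consequences: Persistent Negative Curvature

### 5.1 Linear Networks and Embedded Products

Under the hypotheses of Theorem 1(2), formula (6) gives

$$n_-(\nabla^2\mathcal L)\ \ge\ qM-(L-1)\frac{q(q+1)}2 ,\tag{7}$$

however small the loss is. By Corollary 1, this bound typically holds throughout training. The terms $m(g_j)$ describe how the index can change. They jump when a pair of eigenvalues of $W\Omega^\top$ crosses the rays at angles $\pm k\pi/L$.

Since $\ell$ is arbitrary, (7) also applies to a matrix product inside a larger model. The proof finds these negative directions within $\{\dot W=0\}$. Mixed second derivatives between products with disjoint parameters factor through their first variations $\dot W$, so the bounds for different products add. For example, a query–key or value–output product with head dimension $q$ contributes at least $q(q-1)/2$ negative eigenvalues whenever it meets the hypotheses of Theorem 1(2).

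### 5.2 ReLU Classifiers That Fit the Data

**Corollary 3.** Consider a scalar-output ReLU network with the exponential or logistic loss and labels $y_n=\pm1$. At every separating point with all margins $y_nf_n\ge2$,

$$n_+(\nabla^2\mathcal L)=r+N,\qquad n_-(\nabla^2\mathcal L)=r+N-\nu .$$

The inputs need not be linearly independent here. When $r\gg LN$, almost half of the nonzero eigenvalues are negative, however large the margins are.

## 6 Discussion

We have counted Hessian eigenvalues by sign at non-critical points. This proves the rank formula of SBH, adds a formula for the index, and extends both counts to wide ReLU networks.

**The role of equivariance.** Transformations that preserve the output reach only directions with $\dot W=0$. Allowing the output to transform supplies the missing directions, so that identity (2) determines the whole form. For ReLU networks the equivariance holds only locally and for one sample at a time. Width makes this sufficient.

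**Limitations and future directions.**

- **Magnitudes.** A non-orthogonal change of variables preserves the signs of eigenvalues but not their sizes. Our results concern exact rank, not numerical rank at a threshold.
- **Other architectures.** We do not treat hidden biases, weight sharing, smooth activations, or ReLU networks too narrow to separate the samples. For ReLU networks with several outputs, our count is exact for $H_f$. For the full Hessian it is exact only up to a width-independent error.

## Appendix A: Proofs

We use two standard facts about quadratic forms. For the first, see Chabrillac and Crouzeix (1984).

**Lemma 1.**

1. If $Q(y,\lambda)=Q_0(y)+2\langle\lambda,Jy\rangle$ with $J$ linear, then $n_\pm(Q)=\operatorname{rank}J+n_\pm(Q_0|_{\ker J})$.
2. If $Q$ is nondegenerate and vanishes on a subspace $\mathcal N$, then $n_-(Q)$ equals $\dim\mathcal N$ plus the index of the nondegenerate form induced on $\mathcal N^\perp/\mathcal N$.

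**Lemma 2.** At a regular point of a linear network, bases as in (3) exist and $\operatorname{rank}Z=s-\rho$. Moreover, for all matrices $T_l'$ of the same sizes as $T_l$,

$$\operatorname{tr}(ZT_L'\cdots T_1')=0.\tag{8}$$

*Proof.* Let $\Pi_l=W_l\cdots W_1\Omega^\top W_L\cdots W_{l+1}$, acting on $\mathbb R^{d_l}$. These cyclic products have the same nonzero eigenvalues, and each has rank at most $\rho$. By regularity, $\mathbb R^{d_l}=\operatorname{im}\Pi_l\oplus\ker\Pi_l$, and $\Pi_l$ is invertible on its $\rho$-dimensional image.

The relations $W_l\Pi_{l-1}=\Pi_lW_l$ and $\Omega^\top\Pi_L=\Pi_0\Omega^\top$ show that $W_l$ and $\Omega^\top$ respect these splittings. Since $\Pi_{l-1}$ has $W_l$ as its rightmost factor, $W_l$ is injective on $\operatorname{im}\Pi_{l-1}$. Choose a basis of $\operatorname{im}\Pi_0$, transport it by the $W_l$, and choose any bases of the kernels. This gives (3) and the rank of $Z$.

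If $\rho=s$, then $Z=0$. If $\rho=q$, then one of the kernels is zero. Either case gives (8). ∎

### A.1 Proof of Theorem 1

**Normal form.** Write $\Delta_l=\left(\begin{smallmatrix}a_l&b_l\\c_l&e_l\end{smallmatrix}\right)$ in the bases (3). Starting from $\alpha_0=0$, $\gamma_0=0$ and $\beta_L=0$, define

$$\alpha_l=\alpha_{l-1}+a_l,\qquad\gamma_l=c_l+T_l\gamma_{l-1},\qquad\beta_{l-1}=\beta_lT_l-b_l,\qquad X_l=\begin{pmatrix}\alpha_l&\beta_l\\\gamma_l&0\end{pmatrix}.$$

Then $\Delta=X\cdot\theta+E$, where $E_l=\operatorname{diag}(0,e_l)$. The upper-left, upper-right and lower-left blocks of $\dot W$ are

$$A=\alpha_L,\qquad B=-\beta_0=\sum_lb_lT_{l-1}\cdots T_1,\qquad C=\gamma_L .$$

Its lower-right block is zero when $\rho=q$. By (8), $\langle\nabla\mathcal L,\Delta\rangle=\operatorname{tr}(G\sum_la_l)$ for every $\Delta$. For a second direction $\Delta'$, identity (2) therefore reads

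$$\begin{aligned}H_f[X\cdot\theta,\Delta']={}&\operatorname{tr}(GAA')+\operatorname{tr}(ZCB')+\operatorname{tr}(ZC'B)\\&-\sum_l\operatorname{tr}\big(G(\alpha_la_l'-a_l'\alpha_{l-1}+\beta_lc_l'-b_l'\gamma_{l-1})\big).\end{aligned}\tag{9}$$

The blocks $e_l'$ do not occur, so $H_f[X\cdot\theta,E]=0$. With $\Omega$ held fixed, (8) shows that $\langle\Omega,W\rangle$ is constant along $\theta+tE$, so $H_f[E,E]=0$. Hence $H_f[\Delta,\Delta]$ equals (9) at $\Delta'=\Delta$.

We have $A^2-\sum_l\alpha_la_l=\sum_la_l\alpha_{l-1}=\sum_{i>j}a_ia_j$. Summation by parts gives $-\sum_l\beta_lc_l=\sum_{l<L}b_{l+1}\gamma_l$. Thus

$$H_f[\Delta,\Delta]=\varphi(a,a)+2\sum_{l=1}^{L-1}\operatorname{tr}(Gb_{l+1}\gamma_l)+2\operatorname{tr}(ZCB),\tag{10}$$

where

$$\varphi(a,a')=\sum_{i>j}\operatorname{tr}\big(G(a_ia_j'+a_i'a_j)\big).$$

The variables $a$, $(B,b_2,\dots,b_L)$, $(\gamma_1,\dots,\gamma_{L-1},C)$ and $e$ arise from $\Delta$ by an invertible triangular substitution. Since $G$ is invertible, the middle sum in (10) contributes $\rho\,(M-(L-1)\rho)$ eigenvalues of each sign. The last term has rank $2\rho(s-\rho)$.

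**Splitting $\varphi$.** Let $\Gamma=\{a:\sum_la_l=0\}$. It is spanned by the tuples $a'$ with $a_l'=Y$, $a_{l+1}'=-Y$ and all other entries zero. For such a tuple,

$$\varphi(a,a')=\operatorname{tr}\big(Y(Ga_{l+1}-a_lG)\big).$$

Hence the $\varphi$-orthogonal space of $\Gamma$ is

$$\Gamma^\perp=\{a:\ a_l=G^{L-l}YG^{l-1}\text{ for some }Y\},$$

and on it $A=P_L(Y)$. Any tuple $a'$ differs from $(A',0,\dots,0)$ by an element of $\Gamma$. So for $a\in\Gamma^\perp$,

$$\varphi(a,a')=\sum_{i\ge2}\operatorname{tr}(Ga_iA')=\operatorname{tr}\big(A'G\,P_{L-1}(Y)\,G\big).\tag{11}$$

**Part 1.** The kernel of $\varphi$ lies in $\Gamma^\perp$. By (11), it is zero when $P_{L-1}$ is invertible. Adding the ranks in (10) gives

$$L\rho^2+2\rho\,(M-(L-1)\rho)+2\rho(s-\rho),$$

which is (4). The kernel of $H_f$ is defined by

$$a=0,\quad b_2=\dots=b_L=0,\quad c_1=\dots=c_{L-1}=0,\quad b_1Z=0,\quad Zc_L=0.\tag{12}$$

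These conditions constrain each layer separately, so the layers are independent.

**Part 2.** Now $\rho=q$ and $P_L$ is invertible. Hence $\Gamma$ and $\Gamma^\perp$ are complementary, $\varphi|_\Gamma$ is nondegenerate, and $A$ is a coordinate on $\Gamma^\perp$. The term $\nabla^2\ell[\dot W,\dot W]$ depends only on $(A,B,C)$.

By (10) and (11), the full Hessian is the direct sum of $R$, the form $\varphi|_\Gamma$, the middle sum of (10), and the zero form in $e$. This proves (5). Formula (6) follows once we show

$$n_-(\varphi|_\Gamma)=(L-1)\frac{q(q-1)}2+\sum_jm(g_j).\tag{13}$$

Conjugating $G$ and all the $a_l$ simultaneously, put $G$ in real Jordan form. It is then block upper triangular. Each diagonal block is a real number or is multiplication by a non-real $g$ on $\mathbb C=\mathbb R^2$. Let $k_c$ be the number of blocks of the second kind.

Let $\mathcal N\subset\mathcal P\subset\Gamma$ consist of the strictly block upper triangular tuples and the block upper triangular tuples, respectively. Then $\varphi(\mathcal N,\mathcal P)=0$ and $\dim\mathcal N+\dim\mathcal P=\dim\Gamma$. Hence $\mathcal P=\mathcal N^\perp$ within $\Gamma$. By Lemma 1(2), the index is

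$$\dim\mathcal N=(L-1)\Big(\frac{q(q-1)}2-k_c\Big)$$

plus the indices of the diagonal blocks, which we now compute.

*A real block $g$.* On $\sum_la_l=0$ the form is $-g\sum_la_l^2$. Its index is $L-1$ if $g>0$ and $0$ if $g<0$. In both cases this is $m(g)$.

*A non-real block $g$.* Write the real-linear map $a_l$ as $z\mapsto y_lz+x_l\bar z$. Antilinear maps have trace zero, so the form is

$$4\operatorname{Re}\Big(g\sum_{i>j}y_iy_j\Big)+4\operatorname{Re}\Big(g\sum_{i>j}x_i\bar x_j\Big).$$

The first part is nondegenerate on a space of real dimension $2(L-1)$ and changes sign under $y\mapsto \mathrm iy$. Its index is therefore $L-1$.

In the second part, put $x_l=u_l-u_{l-1}$ with $u_0=u_L=0$. It becomes

$$4\operatorname{Re}\Big(g\sum_lu_l\bar u_{l-1}\Big)-4\operatorname{Re}(g)\sum_l|u_l|^2 .$$

This Hermitian form is tridiagonal and Toeplitz, with eigenvalues

$$4|g|\big(\cos(k\pi/L)-\cos\arg g\big),\qquad 1\le k\le L-1.$$

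Its real index is $2m(g)=m(g)+m(\bar g)$. Summing over all blocks gives (13). ∎

### A.2 Proof of Theorem 2

**One sample.** Fix $n$ and omit it from the notation. The masks $D_l$ are locally constant, so on this sample the model is a linear network on its active neurons. We write out the case $\rho=1$ of (10) in the original coordinates and verify it directly.

The recursion for $\delta_l$ gives $\langle\delta_l,h_l\rangle=g$ for every hidden layer. Define

$$a_l=\frac{\delta_l^\top\Delta_lh_{l-1}}{g},\qquad c_l=D_l\Delta_lh_{l-1}-a_lh_l\quad(l<L),\qquad b_l=D_{l-1}\Delta_l^\top\delta_l-a_l\delta_{l-1}\quad(l>1).$$

Put $\gamma_1=c_1$ and $\gamma_l=c_l+D_lW_l\gamma_{l-1}$. Then

$$c_l,\gamma_l\in\operatorname{im}D_l\cap\delta_l^\perp,\qquad b_{l+1}\in\operatorname{im}D_l\cap h_l^\perp .$$

Both spaces have dimension $\operatorname{rank}D_l-1$. The inner product pairs them nondegenerately because $\langle\delta_l,h_l\rangle\ne0$.

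By induction, $\dot h_l=(a_1+\dots+a_l)h_l+\gamma_l$. Therefore

$$\langle\delta_L,\ddot f\rangle=2\sum_{l=1}^{L-1}\delta_{l+1}^\top\Delta_{l+1}\dot h_l=2g\sum_{i>j}a_ia_j+2\sum_{l=1}^{L-1}\langle b_{l+1},\gamma_l\rangle .$$

Sum over the samples, and let $a_l,b_l,c_l,\gamma_l$ now denote tuples over $n$. Using the formula for $\Phi_0$ on all of $\mathbb R^{L\times N}$, we get

$$H_f[\Delta,\Delta]=\Phi_0(a)+2\sum_{l=1}^{L-1}\langle b_{l+1},\gamma_l\rangle.\tag{14}$$

For scalar output, $\dot f_n=f_n\sum_la_{l,n}$. The full Hessian is then (14) with $\Phi_\mu$ in place of $\Phi_0$.

**The inner layers move the samples independently.** Fix $2\le l\le L-1$. We claim that $\Delta_l\mapsto(a_l,b_l,c_l)$ maps onto the product of the spaces above.

Specifying $(a_l,b_l,c_l)$ is the same as specifying vectors

$$\xi_n=D_{l,n}\Delta_lh_{l-1,n}\in\operatorname{im}D_{l,n},\qquad \zeta_n=D_{l-1,n}\Delta_l^\top\delta_{l,n}\in\operatorname{im}D_{l-1,n},$$

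subject to the $N$ relations $\langle\delta_{l,n},\xi_n\rangle=\langle h_{l-1,n},\zeta_n\rangle$. We must show that there are no other linear relations.

Suppose $\sum_n(\langle u_n,\xi_n\rangle+\langle v_n,\zeta_n\rangle)=0$ for all $\Delta_l$, where $u_n\in\operatorname{im}D_{l,n}$ and $v_n\in\operatorname{im}D_{l-1,n}$. Let $\mathsf U,\mathsf V,\mathsf H,\mathsf D$ have columns $u_n,v_n,h_{l-1,n},\delta_{l,n}$. The assumption says

$$\mathsf U\mathsf H^\top+\mathsf D\mathsf V^\top=0 .$$

The matrix $\mathsf D$ has full column rank by (S1). So does $\mathsf H$, by (S2) and $h_{l-1,n}\neq0$. Hence $\mathsf U=\mathsf D\Lambda$ and $\mathsf V=-\mathsf H\Lambda^\top$ for some $N\times N$ matrix $\Lambda$.

The vector $v_n=-\sum_m\Lambda_{nm}h_{l-1,m}$ vanishes on the neurons inactive on sample $n$. By (S2), $\Lambda$ is diagonal. The relation is thus a combination of the $N$ known ones, which proves the claim.

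**Counting.** We may now take as free coordinates $\Delta_1$, $\Delta_L$, the triples $(a_l,b_l,\gamma_l)$ for $2\le l\le L-1$, and further variables that do not occur in (14). Replacing $c_l$ by $\gamma_l$ is a triangular substitution.

Apply Lemma 1(1) with $\lambda=(b_2,\dots,b_{L-1},\gamma_{L-1})$. The map $J$ has components

$$c_1(\Delta_1),\qquad \gamma_2,\dots,\gamma_{L-2},\qquad b_L(\Delta_L),$$

where the middle list is empty if $L=3$.

The map $\Delta_1\mapsto(D_{1,n}\Delta_1x_n)_n$ has rank $r_1$, as one sees row by row. It carries the same information as $(a_1,c_1)$. On $\{c_1=0\}$, the vector $a_1$ ranges over exactly $\mathcal A$. Hence $c_1$ has rank $r_1-\dim\mathcal A$. In the same way, $b_L$ has rank $r_{L-1}-\dim\mathcal B$, and $a_L$ ranges over $\mathcal B$ on its kernel. Each intermediate $\gamma_l$ has $r_l-N$ free components. Therefore

$$\operatorname{rank}J=r-\dim\mathcal A-\dim\mathcal B-(L-3)N=r+N-\nu .$$

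On $\ker J$ the form depends only on $a$, which ranges over $\mathcal C$. This proves both exact formulas.

For general output dimension, $0\le n_\pm(\Phi_0)\le\nu\le LN$. Also, $\nabla^2\mathcal L-H_f$ has rank at most $d_LN$. These two facts give the stated bound.

**Independence.** Suppose $\Phi_0$ is nondegenerate on $\mathcal C$. A vector $(y,\lambda)\in\ker H_f$ satisfies $Jy=0$. Pairing it with $\ker J$ gives $a=0$, and then $J^\top\lambda=0$. Conversely, these three conditions place it in the kernel. Explicitly, they say:

- $a=0$, $c_1=\dots=c_{L-2}=0$ and $b_3=\dots=b_L=0$;
- $b_2$ annihilates the image of the map $c_1$;
- $c_{L-1}$ annihilates the image of the map $b_L$.

These constrain each layer separately. ∎

### A.3 Proof of Proposition 1

**Part 1.** We combine the kink argument of Du et al. (2019) with the usual layerwise convergence of Gram matrices (Daniely et al., 2016). Rescaling a layer changes neither the activation pattern nor the linear relations among the $h_{l,n}$. For statements about these, we may therefore take variance $1/d_{l-1}$ in layer $l$.

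The function $w\mapsto\max(w^\top x_m,0)$ fails to be differentiable exactly on the hyperplane $x_m^\perp$. These hyperplanes are distinct, so the $N$ functions are linearly independent. For $m\ne n$, the hyperplane $x_m^\perp$ meets the half-space $\{w^\top x_n<0\}$. So the functions with $m\neq n$ remain independent on that half-space. By the law of large numbers, (S2) holds for the first hidden layer with probability tending to $1$. The Gram matrix $(\langle h_{1,m},h_{1,n}\rangle/d_1)_{m,n}$ also converges to a positive definite limit.

Suppose the normalized Gram matrix of layer $l-1$ converges in probability to a positive definite limit. Given that layer, the preactivation vectors in $\mathbb R^N$ of the neurons in layer $l$ are independent Gaussians with this Gram matrix as covariance. With probability tending to $1$, every orthant has conditional probability bounded below. Hence, with probability tending to $1$, each sample has a *private* neuron in layer $l$, active on it alone. By the conditional law of large numbers, the normalized Gram matrix of layer $l$ converges. Its limit is positive definite, because the private orthants have positive probability. Private neurons give (S2) in the later layers.

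Given the hidden layers, $f_n$ is a nondegenerate Gaussian, so $g_n\neq0$ almost surely. For (S1), it suffices that $\delta_{l,n}$ be nonzero at a private neuron $i$ of sample $n$. This entry equals $\langle\nabla\ell_n(W_Lh),W_Lu\rangle$, where

$$h=h_{L-1,n},\qquad u=D_{L-1,n}W_{L-1}\cdots D_{l+1,n}W_{l+1}\mathbf e_i ,$$

with $\mathbf e_i$ the $i$-th standard basis vector and $u=\mathbf e_i$ if $l=L-1$. For each fixed pattern with an active neuron in every layer, $u$ is a nonzero polynomial in the weights. So $u\ne0$ almost surely.

If $u$ is parallel to $h$, the entry is a nonzero multiple of $g_n$. Otherwise $(W_Lh,W_Lu)$ has a density given the hidden layers, and the entry is again nonzero almost surely.

**Part 2.** With the pattern frozen, $h_{l,n}$ and $\delta_{l,n}/\ell_n'(f_n)$ are polynomials in the weights. It therefore suffices to satisfy each rank condition for some weights of the frozen network, whether or not they produce that pattern.

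If the $h_{l-1,n}$ are independent, a choice of $W_l$ makes the $h_{l,n}$ arbitrary vectors with the prescribed supports. Fix $n$. The counting hypothesis lets us greedily assign to the samples $m\ne n$ distinct neurons that are active on $m$ and inactive on $n$. The corresponding coordinate vectors satisfy (S2) for this $n$. A similar assignment makes all $N$ vectors independent, so the induction continues through layer $L-2$.

For (S1), taking all output weights equal to $1$ handles layer $L-1$. If the backward vectors of layer $l+1$ are independent, a choice of $W_{l+1}$ makes those of layer $l$ arbitrary with the prescribed supports. A greedy assignment again makes them independent. ∎

### A.4 Proof of Corollary 1

Let $k_*$ be the right side of (1). Since $\operatorname{rank}W\le q$, the characteristic polynomial of $W\Omega^\top$ is $x^{d_L-q}\prod_{j=1}^q(x-g_j)$, where some $g_j$ may now vanish. Let $\chi(\theta)$ be the product of three factors:

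- $\prod_jg_j$;
- the product of $\sum_{i=0}^{k-1}g_j^{\,i}g_{j'}^{\,k-1-i}$ over all $j,j'$ and $k\in\{L-1,L\}$;
- the sum of the squared $k_*\times k_*$ minors of $\nabla^2\mathcal L$.

The first two factors are symmetric polynomials in the $g_j$, so $\chi$ is analytic in $\theta$.

Where $\chi\ne0$, we have $s\ge q$, all hypotheses of Theorem 1 hold, and the rank is at least $k_*$. By (5), the rank is $k_*-n_0(R)$. So it equals $k_*$ and $R$ is nondegenerate. It remains to find one point with $\chi\neq0$.

**Case (a).** An invertible change of input coordinates makes

$$\ell(W)=\tfrac12\|W\|_F^2-\langle Y,W\rangle+\text{const}.$$

It changes neither $W\Omega^\top$ nor the Hessian rank. First take $Y=0$, and let $\theta_0$ have $W_l=\operatorname{diag}(I_q,0)$. Then $G=I$, $Z=0$, and

$$R=\|A\|_F^2+\|B\|_F^2+\|C\|_F^2+\frac{L-1}{L}\operatorname{tr}(A^2).$$

This is positive definite, since $|\operatorname{tr}(A^2)|\le\|A\|_F^2$. So $\chi(\theta_0)\ne0$, and by continuity the same holds for all small $Y$.

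For arbitrary $Y$, the loss at $t\theta$ is, up to an additive constant, $t^{2L}$ times the loss at $\theta$ with target $t^{-L}Y$. Hence $\chi(t\theta_0)\ne0$ for large $t$.

**Case (b).** Here $\nabla\ell(0)$ has rank $s=\min(d_0,d_L)\ge q$. Choose $\theta_0$ whose product $W$ is a rank-$q$ truncated singular value decomposition of $\nabla\ell(0)$. Then $W\nabla\ell(0)^\top$ has $q$ positive eigenvalues. With $\varepsilon=t^L$,

$$\nabla^2\mathcal L(t\theta_0)=t^{L-2}(F_\varepsilon+\varepsilon Q_\varepsilon).$$

Here $F_\varepsilon$ is the functional Hessian at $\theta_0$ formed with $\Omega=\nabla\ell(\varepsilon W)$, and $Q_\varepsilon=\nabla^2\ell(\varepsilon W)[\dot W,\dot W]$.

For small $\varepsilon\ge0$, the rank of $\Omega$, regularity and both nonresonance conditions persist. By (4), $F_\varepsilon$ has constant rank, so its kernel varies continuously. The Schur complement of $F_\varepsilon+\varepsilon Q_\varepsilon$ onto that kernel is $\varepsilon Q_\varepsilon|_{\ker F_\varepsilon}+O(\varepsilon^2)$.

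By (12) and $\nabla^2\ell(0)\succ0$, the form $Q_0|_{\ker F_0}$ has rank $q(d_0-s)+q(d_L-s)$. So for small $t>0$ the Hessian has rank at least

$$2qM+2qs-Lq^2+q(d_0+d_L-2s)=k_* ,$$

and $\chi(t\theta_0)\ne0$.

**Training.** Gradient flow is analytic in time. If $\chi(\theta(0))\ne0$, the zeros of $\chi(\theta(t))$ are therefore discrete.

For $L\ge3$ we have $\nabla^2\mathcal L(0)=0$. The Jacobian determinant of a gradient descent step is thus an analytic function equal to $1$ at the origin. The step is a local diffeomorphism outside a null set, so preimages of null sets are null. The union of all iterated preimages of $\{\chi=0\}$ is therefore null. ∎

### A.5 Proof of Corollary 2

Independent inputs give $\mathcal A=\mathbb R^N$. A vector in $\mathcal B$ takes equal values on adjacent samples, so $\mathcal B$ consists of the constants. Hence $\nu=(L-1)N+1$.

Write $a_{L,n}=\tau$ and $t_n=\sum_{l<L}a_{l,n}$. Let $u_n$ be the deviation of $(a_{l,n})_{l<L}$ from its mean. It ranges over a space of dimension $L-2$. Completing squares gives

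$$\Phi_\mu=\sum_n\pi_n\Big(t_n+\frac{\mu_n+g_n}{\pi_n}\tau\Big)^2+\omega\tau^2-\sum_ng_n\|u_n\|^2 .$$

This form is nondegenerate, with index

$$\#\{n:\pi_n<0\}+\mathbf 1[\omega<0]+(L-2)\,\#\{n:g_n>0\}.$$

Substituting into Theorem 2, with $r+N-\nu=r-(L-2)N-1$, gives both formulas. ∎

### A.6 Proof of Corollary 3

Let $u=y_nf_n\ge2$. For the exponential loss,

$$g_n=-ue^{-u},\qquad \mu_n+g_n=u(u-1)e^{-u}.$$

For the logistic loss, with $p=1/(1+e^u)<1/2$,

$$g_n=-up,\qquad \mu_n+g_n=up\,\big(u(1-p)-1\big).$$

In both cases $g_n<0<\mu_n+g_n$, so $\Phi_\mu$ is positive definite. Theorem 2 then applies with $n_+(\Phi_\mu)=\nu$ and $n_-(\Phi_\mu)=0$. ∎
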